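# Splitting choice functions into linear clones: how many copies are needed

Claude

*Autonomous unpublished manuscript*

We study the choice functions on $n$ contracts that can be imitated by $q$ linear agents once every contract is replaced by a ranked list of copies. For fixed $q$, the total number of copies needed in the worst case is $\Theta(n^{\lfloor q/2\rfloor+1})$. If $q$ may grow with $n$, exponentially many copies can be needed.

## 1. Introduction

Danilov [D] showed that an agent with a sequential choice function of quota $q$ can be replaced by $q$ clones with linear preferences. Every contract of the agent is copied once for each clone, and the other parties rank these copies in the order $1,\dots,q$. The operation that he uses to modify the other parties makes sense for an arbitrary ranked list of copies. The list may depend on the contract, and it may return to the same clone many times. We call such a replacement a *splitting*. It preserves the stable systems up to projection, although no longer bijectively. We ask how many choice functions become available in this way, and how long the lists have to be.

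For $n$ contracts and fixed $q$ we answer both questions. In the worst case one needs on the order of $n^{\lfloor q/2\rfloor}$ copies per contract on average, against $q$ in the sequential case. The logarithm of the number of functions obtained has order $n^{\lfloor q/2\rfloor+1}$, with an extra factor $\log n$ exactly when $q$ is odd. The quota is halved because any disagreement between two splittings can be detected in the middle of an alternating path.

Sequential functions are also known as lexicographic or slot-specific rules [KS, CY, DDY]. Karzanov applied Danilov's reduction to rotations [K1]. In [K2] he embeds the solutions of a given problem with integer choice functions among the stable matchings of a multigraph. Neme and Oviedo [NO] split an arbitrary Plott function into linear agents, at the price of changing the notion of stability. Echenique [E] counted substitutable choice rules and compared them with responsive ones. We know of no earlier determination of the size of splittings or of the number of functions they produce.

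Section 2 introduces splittings and our main tool, the offer made along a path. Section 3 explains what a splitting does to a stability problem. The theorems are stated in Section 4, discussed in Section 5 and proved in Section 6.

## 2. Choice functions and splittings

### 2.1. Plott functions

Let $X$ be a set of $n$ *items*. A *choice function* (CF) assigns to every menu $A\subseteq X$ a subset $C(A)\subseteq A$. We use three properties.

- *Consistency*: $C(A)\subseteq B\subseteq A$ implies $C(B)=C(A)$.
- *Substitution*: $B\subseteq A$ implies $C(A)\cap B\subseteq C(B)$.
- *Cardinal monotonicity*: $B\subseteq A$ implies $|C(B)|\le |C(A)|$.

A *Plott function* has the first two properties. Note that the last two imply the first. A CF is *$q$-quotable* if $|C(A)|=\min(|A|,q)$ for all $A$. It is *sequential* if there are $q$ linear orders on $X$ which in turn take the best remaining item of the menu.

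### 2.2. Offers along a path

**Definition.** A *splitting* $\Gamma$ of $X$ is a finite bipartite multigraph, together with a linear order on the edges at each vertex. One side is $X$, the vertices of the other side are called *clones*, and the edges are called *copies*. The *size* of $\Gamma$ is the number of copies.

One may think of items as workers, of clones as firms with one job each, and of parallel copies as contracts with different terms.

For a menu $A$, let $\Gamma(A)$ be obtained by deleting the items outside $A$. For a matching $S$, let $S(v)$ be the copy held by the vertex $v$, or $\emptyset$ if $v$ is single. Every vertex ranks $\emptyset$ last. The matching is *stable* if no copy is strictly preferred by both of its ends to what they hold. Stable matchings exist [GS]; parallel edges do not affect the deferred acceptance algorithm.

A *path* is a sequence $P=(v_0,\dots,v_t)$ of distinct vertices taken alternately from the two sides. We do not require consecutive vertices to be adjacent, so the set of paths depends only on the vertices. The *offer* $o(P)$ is defined by induction. Put $o(v_0)=\emptyset$. For $t\ge1$, consider the copies between $v_{t-1}$ and $v_t$ that $v_{t-1}$ strictly prefers to $o(v_0,\dots,v_{t-1})$. Then $o(P)$ is the best of them for $v_t$, or $\emptyset$ if there are none. This is a discrete analogue of propagating prices along a chain of indifferences, as in [CL].

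**Lemma 1.** *Let $S$ be stable in $\Gamma(A)$, and let $P=(v_0,\dots,v_t)$, $t\ge 1$, be a path whose items lie in $A$. Suppose that its consecutive pairs are alternately matched and unmatched in $S$, and that $v_0$ is single if the first pair is unmatched. Then, in the order of $v_t$, we have $S(v_t)\le o(P)$ if the last pair is matched, and $S(v_t)\ge o(P)$ otherwise.*

Proof. We use induction on $t$. Put $v=v_{t-1}$ and $P'=(v_0,\dots,v_{t-1})$.

Suppose that the last pair is matched by a copy $e$. Then $e\ge_v o(P')$, trivially for $t=1$ and by induction otherwise. The inequality is strict, since $o(P')$ is $\emptyset$ or joins $v$ to $v_{t-2}$. So $e$ is one of the copies from which $o(P)$ is selected.

Suppose that the last pair is unmatched. Then $S(v)\le_v o(P')$, because $v$ is single if $t=1$, and by induction otherwise. If $o(P)\neq\emptyset$, then $v$ strictly prefers it to $S(v)$. By stability, $v_t$ does not strictly prefer it to $S(v_t)$. $\Box$

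Let $S$ and $S'$ be matchings in two splittings with the same vertices. Forget which copies they use, and take the symmetric difference of their sets of matched pairs. Its components are alternating cycles and paths. We call the latter *difference paths*. Their ends are exactly the vertices covered by only one of $S$ and $S'$.

**Lemma 2.** *Let $S$ be stable in $\Gamma(A)$ and $S'$ be stable in $\Gamma'(A')$. Let $(v_0,\dots,v_t)$ be a difference path whose items lie in $A\cap A'$. Cut it at any vertex $v=v_j$ into $L=(v_0,\dots,v_j)$ and $R=(v_t,\dots,v_j)$. Then the comparison by $v$ of the offers along $L$ and $R$ (better, equal or worse) has different results in $\Gamma$ and in $\Gamma'$.*

Proof. By symmetry we may assume that $j\ge1$ and that $v$ is matched with $v_{j-1}$ in $S$. Lemma 1 gives $o(R)\le S(v)\le o(L)$, the first inequality being trivial if $j=t$. Thus $o(L)$ is a copy joining $v$ to $v_{j-1}$, and $o(R)$ is not. Hence $o(R)<o(L)$.

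For the offers $o'$ in $\Gamma'$, Lemma 1 gives $o'(L)\le S'(v)\le o'(R)$. If $j=t$, the second inequality holds because $v$ is single in $S'$. $\Box$

### 2.3. The choice function of a splitting

Let $C_\Gamma(A)$ be the set of items covered by a stable matching of $\Gamma(A)$. The following facts are classical (see [GSo, HM]). We include a proof because Lemma 2 gives them at once.

**Proposition 1.** *$C_\Gamma$ is a well-defined, cardinally monotone Plott function. One can delete all but $|C_\Gamma(X)|$ clones without changing it.*

Proof. Let $A\subseteq A'$, and let $S$ and $S'$ be stable in $\Gamma(A)$ and $\Gamma(A')$. Suppose that an item of $A$ is covered only by $S'$, or that a clone is covered only by $S$. The difference path starting there enters every further item by a pair of $S$. So all its items lie in $A$, contrary to Lemma 2 with $\Gamma'=\Gamma$.

For $A=A'$ this shows that $C_\Gamma$ is well defined. In general, the assertion about items is substitution, and the assertion about clones gives cardinal monotonicity. For $A'=X$ it shows that a clone which is single in $S'$ is never used, and so may be deleted. $\Box$

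We call $\Gamma$ a *splitting of the function* $C_\Gamma$. A CF is *splittable* if it has a splitting, and *$q$-splittable* if it has one with $q$ clones. Isolated clones are allowed. By Proposition 1, any splitting of a $q$-quotable function can be reduced to $q$ clones without increasing its size.

**Example.** Give each item one copy for each clone, and let all items rank the clones in the order $1,\dots,q$. In the stable matching, clone 1 takes its best item, clone 2 takes its best remaining item, and so on. This is the splitting of a sequential function used in [D]. Its size is $qn$.

## 3. Splitting an agent in a stability problem

We use the setting of [D]. A problem $I$ consists of agents and contracts. Each contract has a set of participants, and each agent $m$ has a Plott function $C_m$ on his contracts. For a system of contracts $S$, write $S_m$ for those involving $m$. The system is *acceptable* for $m$ if $C_m(S_m)=S_m$. A contract $x$ is *desirable* for $m$ if $x\in C_m(S_m\cup x)$. A contract outside $S$ *blocks* $S$ if it is desirable for all its participants. A system is *stable* if it is acceptable for everyone and no contract blocks it.

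Let $X$ be the set of contracts of an agent $0$. Suppose that each of them has another participant, and that $C_0=C_\Gamma$. Replace agent $0$ by the clones of $\Gamma$, and each $x\in X$ by its copies. The participants of a copy are its clone and the participants of $x$ other than $0$. Let $\pi$ send each copy to its original and fix all other contracts. Given a menu $B$, an agent $m\ne0$ applies $C_m$ to $\pi(B)$ and takes the best available copy of each chosen contract. This is Danilov's integration of choice functions. Call the new problem $\widetilde I$.

**Proposition 2.** *The projection $\pi$ maps the set of stable systems of $\widetilde I$ onto the set of stable systems of $I$.*

Proof. Call a system $S$ of $I$ *admissible* if it is acceptable for all $m\neq 0$ and no contract outside $X$ blocks it. Let $A(S)$ consist of the contracts of $X$ that are desirable for all their participants other than $0$. For admissible $S$ we have $S_0\subseteq A(S)$. By substitution and consistency, $S$ is stable if and only if it is admissible and $C_0(A(S))=S_0$.

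Now let $S=\pi(\widetilde S)$. The system $\widetilde S$ is acceptable for all the old agents $m\ne0$ if and only if $S$ is acceptable for them and $\pi$ is injective on $\widetilde S$. Suppose this holds. A copy $e\notin\widetilde S$ of $x$ is then desirable for all its old participants if and only if $x\in A(S)$ and $e$ is better than the copy of $x$ in $\widetilde S$, if any. Desirability of contracts outside $X$ is the same in both problems.

Hence $\widetilde S$ is stable if and only if $S$ is admissible and the copies in $\widetilde S$ form a stable matching of $\Gamma(A(S))$. Comparing the two criteria proves the claim. $\Box$

## 4. The size and the number of splittings

From now on,
$$h=\lfloor q/2\rfloor+1 .$$

**Theorem 1.** a) *From any splitting with $n$ items and $q$ clones one can delete all but at most $4h(qn)^h$ copies without changing its choice function.*

b) *For every fixed $q\ge1$ there is $c>0$ such that, for all large $n$, some $q$-quotable splittable function on $n$ items has no splitting of size less than $cn^h$, whatever the number of clones.*

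**Theorem 2.** *Fix $q\ge1$ and let $n\to\infty$. The logarithm of the number of $q$-splittable functions on $n$ items is*
$$\Theta(n^h)\ \text{ for even } q,\qquad \Theta(n^h\log n)\ \text{ for odd } q .$$
*The same holds if only the $q$-quotable ones among them are counted.*

If the number of clones is not fixed, there is no polynomial bound.

**Theorem 3.** *Every splittable function on $n$ items has a splitting of size at most $n2^{n-1}$. There is an absolute constant $c>0$ such that, for all large $n$, some quotable splittable function on $n$ items has no splitting of size less than $c\,2^{n/2}n^{-3/2}$.*

The proofs are given in Section 6. The case $q=2$ already shows why it helps to return to the same clone.

**Example.** There are a left clone and a right clone. The items $l_1,\dots,l_d$ have one copy each, for the left clone, and $r_1,\dots,r_d$ have one copy each, for the right clone. The clones prefer larger indices. A further item $z$ has two copies of each level $j=1,\dots,d$. The left clone ranks one of them just above $l_j$, and the right clone ranks the other just above $r_j$. The item $z$ prefers lower levels.

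In the menu $\{l_j,r_j,z\}$, the item $z$ is refused until it reaches level $j$. There it displaces $l_j$ or $r_j$, according to which of its two copies it prefers. Thus the list of a single item records $d$ independent decisions.

## 5. Discussion

There are at most $(n!)^q$ sequential functions of quota $q$. By Theorem 2, for each fixed $q\ge2$ they form a vanishing fraction of the $q$-quotable splittable functions. For fixed $q\ge3$ these form, in their turn, a vanishing fraction of the $q$-quotable Plott functions. Indeed, then $h<q$, and the following construction gives $2^{\Omega(n^q)}$ Plott functions of quota $q$.

**Example.** Order $X$ linearly, and divide its lower half into pairs of neighbours $z>z'$, leaving out at most one item. Consider the sets $B\cup\{z,z'\}$, where $B$ consists of $q-1$ items of the upper half and $z,z'$ is one of the pairs. Declare any family of these sets *exceptional*. From a menu choose its $q$ best items, unless its $q+1$ best items form an exceptional set. In that case choose $B\cup z'$. Different families give different functions.

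To check substitution, let $x$ be rejected from a menu, and enlarge the menu. If no item is added above $x$, then $x$ is still rejected, because nothing can come between $z$ and $z'$. Otherwise $x$ moves down. Either it is now in place $q+2$ or lower, or it is the upper member of a pair and is in place $q+1$. In both cases it is rejected.

Three limitations should be noted. First, the map in Proposition 2 need not be injective: its fibre over $S$ is the set of stable matchings of $\Gamma(A(S))$. We do not count the smaller class of functions having a splitting in which all these matchings are unique.

Second, one could allow auxiliary items which are present in every menu. The lower bound of Theorem 3 survives, since one only has to replace (2) below by $((n+s)s^3+1)^s$. Our upper bounds for fixed quota do not cover such splittings.

Third, Theorem 3 places the base of the exponential between $\sqrt2$ and $2$. We have not determined it.

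## 6. Proofs of Theorems 1–3

Except in the proof of Theorem 3, implied constants may depend on $q$.

### 6.1. Upper bounds

**Proof of Theorem 1a.** Call a path *short* if it ends at a clone and contains at most $h$ clones. Such a path, and every initial segment of it, contains at most $h$ items. There are at most $4h$ possibilities for the length and the starting side. So the short paths and their initial segments number at most $T=4h(qn)^h$.

Let $\Gamma'$ retain only the offers along these paths. By induction on the length, each of these paths has the same offer in $\Gamma'$ as in $\Gamma$.

Suppose that $C_\Gamma(A)\ne C_{\Gamma'}(A)$. Then stable matchings of $\Gamma(A)$ and $\Gamma'(A)$ have a difference path. It contains $m$ clones, where $1\le m\le q$. Cut it at clone number $\lceil m/2\rceil$. The two parts contain $\lceil m/2\rceil$ and $\lfloor m/2\rfloor+1$ clones, so both are short. Their offers are the same in $\Gamma$ and $\Gamma'$, contrary to Lemma 2. $\Box$

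The same argument applies to any two splittings with clones $1,\dots,q$. It shows that $C_\Gamma$ is determined by the weak orders in which the clones rank the short paths ending at them, according to their offers. These weak orders are described by giving each short path a rank between $1$ and $T$. Hence
$$\text{the number of $q$-splittable functions is at most } T^T=2^{O(n^h\log n)}. \tag{1}$$

A copy is described by its two ends and its ranks at these ends. Hence the number of functions having a splitting with $q$ clones and size at most $s$ is at most
$$(nqs^2+1)^s. \tag{2}$$

For even $q$ we need to remove the logarithm from both estimates.

**Lemma 3.** *Let $q=2k$, $U=4k(qn)^k$ and $M=nU$. The number of functions having a splitting with $q$ clones and size at most $s$ is at most*
$$U^U\sum_{\mu\le s}\binom M\mu q^\mu .$$

Proof. Call a path *very short* if it ends at a clone and contains at most $k$ clones. There are at most $U$ such paths. A difference path with fewer than $2k$ clones can be cut at a clone into two very short paths. A difference path with $2k$ clones can be cut at the item $x$ between its two middle clones. Both parts then have the form $Px$ with $P$ very short. By Lemma 2, the function $C_\Gamma$ is determined by the following data:

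1. for each clone, the weak order of the offers along the very short paths ending at it;
2. for each item $x$, the weak order of the offers $o(Px)$, where $P$ is very short and avoids $x$.

There are at most $U^U$ possibilities for the first part. Fix one. For each item $x$ and clone $i$, list the very short paths that avoid $x$ and end at $i$. Arrange them from the worst offer for $i$ to the best, breaking ties by a fixed rule. Together these lists have at most $M$ entries.

Along such a list, the set of copies from which $o(Px)$ is selected shrinks. So $o(Px)$ becomes weakly worse for $x$, and equal offers occupy consecutive entries. For each nonempty offer, mark the last entry at which it occurs. Different marks correspond to different copies, so the total number of marks is some $\mu\le s$.

Every entry has the offer of the first mark at or after it in its list, or $\emptyset$ if there is no such mark. To recover the second part of the data, it remains to say how each item interleaves the marks of its $q$ lists. The marks can be placed in at most $\binom M\mu$ ways and interleaved in at most $q^\mu$ ways. $\Box$

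### 6.2. A splitting with two wings

We extend the example of Section 4, replacing the level $j$ by a word whose letters are items of the menu. The use of parallel decision trees to encode an arbitrary function is akin to arguments of Razborov [R] and Potechin [P] in circuit complexity.

Let $q=2k$ or $q=2k+1$, so that $h=k+1$. A *word* is a nonempty strictly increasing sequence of at most $k+1$ letters, subject to the following conventions.

- For odd $q$, put $d=\lfloor n/2\rfloor$. The letters are $1,\dots,d$.
- For even $q$, put $d=\lfloor n/3\rfloor$. The first $k$ places of a word use the letters $1,\dots,d$. Place $k+1$ uses the *terminal* letters $d+1,\dots,2d$.

**Vertices.** There are two wings. The wing $\sigma$ has an item $x^\sigma_j$ for each letter $j$, and clones $c^\sigma_1,\dots,c^\sigma_k$. For odd $q$, the wings share one more clone, which serves as $c^\sigma_{k+1}$ in both. For even $q$, they share the items of the terminal letters. In either case there are $q$ clones and at most $n$ items.

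**Copies.** Let $u$ be a word of length $t$ with last letter $j$. The item $x^\sigma_j$ has a copy $a^\sigma(u)$ for the clone $c^\sigma_t$, and a copy $b^\sigma(u)$ for the clone $c^\sigma_{t-1}$. Each copy is present only if its clone exists.

**Orders of the items.** All the words of an item end in the same letter, so none is a proper prefix of another. The item prefers lexicographically *smaller* words. For the same word it prefers $a$ to $b$. A shared item has no $a$-copies and has two $b$-copies for each of its words, one in each wing. The order of these two is a *free choice*.

**Orders of the clones.** For the clone $c_t^\sigma$ with $t\le k$, the *key* of a copy consists of the first $t$ letters of its word. The clone prefers lexicographically *larger* keys. Among copies with the same key, it puts the $b$-copies first, in some fixed order, and the $a$-copy last. For the shared clone, the key consists of the first $k$ letters (it is empty if $k=0$). This clone also prefers larger keys. Its order among copies with the same key is a *free choice*.

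Finally, add items to bring their number to $n$. Add one more copy for every pair of an item and a clone, ranked by both below all their previous copies. A stable matching cannot now leave both an item of the menu and a clone single. So the resulting function $C$ is $q$-quotable.

Take words $p^\sigma$ and $p^\tau$ of length $k+1$, one for each wing. Assume that their first $k$ letters agree, and for even $q$ that the words coincide. Let the menu $A$ consist of the items corresponding to the letters of each word in its own wing. It has $q+1$ elements. Name the wings so that

- for odd $q$, the shared clone prefers $a^\sigma(p^\sigma)$ to $a^\tau(p^\tau)$;
- for even $q$, the shared item of $A$ prefers $b^\tau(p^\tau)$ to $b^\sigma(p^\sigma)$.

**Lemma 4.** *The only item rejected from $A$ is the item of wing $\tau$ corresponding to the first letter of $p^\tau$.*

Proof. Let $S$ consist of all the existing copies $a^\sigma(u)$ with $u$ a prefix of $p^\sigma$, and all the existing copies $b^\tau(u)$ with $u$ a prefix of $p^\tau$. This is a matching. It covers all clones, and all items of $A$ except the stated one. Each clone holds a copy whose key is a prefix of the word of its wing. We show that $S$ is stable.

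The copies added at the last step do not block, since every clone holds something better. Let $e\notin S$ be any other copy of an item of $A$. Let $u$ be its word, and let $p$ be the chosen word of its wing. The last letter of $u$ is $p_s$ for some $s$. Put $v=(p_1,\dots,p_s)$. The item either holds a copy with the word $v$ or is single, and it can be single only if $s=1$.

Suppose first that $u=v$. The item can prefer $e$ only if $e=a^\tau(v)$. If $s\le k$, the clone $c^\tau_s$ holds a $b$-copy with the same key, which it prefers to $e$. If $s=k+1$, then $q$ is odd, and the shared clone holds the better copy $a^\sigma(p^\sigma)$.

Suppose now that $u\ne v$. Neither word is a prefix of the other. Let $i$ be the first place where they differ.

If $u_i>v_i$, then $s\ge2$, because $u_1\le p_s$. So the item holds a copy with the smaller word $v$, and prefers it to $e$.

If $u_i<v_i$, then $u_i<p_s$, so $i$ is not the last place of $u$. The key of $e$ omits at most the last letter of $u$, and therefore includes place $i$. This key is smaller than the prefix of $p$ of the same length. So the clone prefers the copy it holds. $\Box$

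Thus the function $C$ reveals the comparison used to name the wings.

**Corollary.** *The number of $q$-quotable $q$-splittable functions on $n$ items is at least*

1. $2^{\,d\binom dk}$ *for $q=2k$, where $d=\lfloor n/3\rfloor$;*
2. $2^{\binom d{k+1}}$ *for $q=2k+1$, where $d=\lfloor n/2\rfloor$;*
3. $(r!)^{2\binom rk}$ *for $q=2k+1$, where $r=\lfloor n/4\rfloor$.*

Proof. 1. There is one free binary choice for each of the $d\binom dk$ words of length $k+1$, and Lemma 4 reveals it.

2. For each word $p$ of length $k+1$, let the shared clone put the two $a$-copies with word $p$ next to each other, in either order. Lemma 4 with $p^\sigma=p^\tau=p$ reveals this order.

3. There are $\binom rk$ keys of the shared clone that use only the letters $1,\dots,r$. For each of them, consider the $2r$ copies with this key and with last letter in $\{r+1,\dots,2r\}$. Order these copies so that the wings alternate, beginning with a fixed wing. This can be done in $(r!)^2$ ways. Lemma 4 reveals every comparison between two of them from different wings. Since the wings alternate, these comparisons determine the whole order. $\Box$

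### 6.3. End of the proofs

**Proof of Theorem 2.** The lower bounds are parts 1 and 3 of the Corollary. For odd $q$ the upper bound is (1). For even $q$, Lemma 3 with unrestricted $s$ gives the bound $U^U(q+1)^M$. Its logarithm is $O(n^h)$, because $M=\Theta(n^h)$ and $U\log U=o(n^h)$. $\Box$

**Proof of Theorem 1b.** By Proposition 1, it suffices to consider splittings with $q$ clones.

Let $q$ be odd and $0<\varepsilon<1$. By (2), splittings of size at most $\varepsilon n^h$ produce at most $2^{K\varepsilon n^h\log n}$ functions, where $K$ depends only on $q$. For small $\varepsilon$ and large $n$, this is less than the number in part 3 of the Corollary.

Let $q$ be even. We use Lemma 3 and the standard inequality $\sum_{\mu\le s}\binom M\mu\le(\mathrm eM/s)^s$, valid for $0<s\le M$. They show that splittings of size at most $\varepsilon M$ produce at most
$$U^U(\mathrm eq/\varepsilon)^{\varepsilon M}$$
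functions. Here $U\log U=o(n^h)$ and $M=\Theta(n^h)$, while $\varepsilon\log(\mathrm eq/\varepsilon)\to0$ as $\varepsilon\to0$. So for a small fixed $\varepsilon$ and large $n$, this is less than the number in part 1 of the Corollary. $\Box$

**Proof of Theorem 3.** Fix one stable matching of $\Gamma(A)$ for each menu $A$, and delete the copies used in none of them. These matchings remain stable, and at most $\sum_A|A|=n2^{n-1}$ copies remain.

For the lower bound, put $d=\lfloor n/2\rfloor$, $k+1=\lfloor d/2\rfloor$ and $q=2k+1$. Let $s$ be the least number such that every $q$-quotable splittable function on $n$ items has a splitting of size at most $s$. Proposition 1, the bound (2) and part 2 of the Corollary give
$$s\log_2(nqs^2+1)\ \ge\ \binom d{\lfloor d/2\rfloor}=\Omega\big(2^{n/2}n^{-1/2}\big).$$
Since $q\le n$ and $s\le n2^{n-1}$, the logarithm on the left is $O(n)$. Hence $s=\Omega(2^{n/2}n^{-3/2})$. $\Box$
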